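# Five buyers suffice for deterministic implementation in single-item auctions with independent atomless values

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who avoids lotteries and wants truthful bidding to be a dominant strategy may lose outcomes that randomized Bayesian incentive-compatible (BIC) auctions achieve. We determine how many buyers are needed for this loss to vanish in single-item auctions with independent atomless values. For interim allocations, the answer is five. With five or more buyers, every randomized BIC auction has exactly the same interim allocation as some deterministic dominant-strategy incentive-compatible (DSIC) auction. Monotonicity and Border's inequalities therefore characterize deterministic DSIC implementability. An explicit symmetric example shows that this fails for four buyers. For (revenue, welfare) pairs, under priors with positive densities on intervals, the answer is three. With three or more buyers, deterministic DSIC auctions attain every finite pair attained by a randomized BIC auction, without regularity or symmetry. With two buyers they need not.

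## 1 Introduction

A basic task in mechanism design is to describe the outcomes available to a given class of mechanisms. For randomized single-item auctions with independent values, Myerson [1981] and Border [1991] supply the description. Much less is known about auctions that are both deterministic and DSIC. An average of two such auctions is usually not deterministic, so the usual convexity arguments do not apply.

Liu et al. [2025] study this class under two notions of outcome and leave an open question about each. We address both, and find that the number of buyers plays a decisive role.

### 1.1 Implementing (Revenue, Welfare) Pairs

Liu et al. show that deterministic DSIC auctions reach the randomized Pareto frontier when the priors are regular. They obtain the whole randomized region for i.i.d. priors whose value is convex, and whose virtual value is concave, in the quantile. They ask how far these assumptions can be relaxed. We show that regularity, symmetry and the curvature conditions can all be dropped once a third buyer is present.

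### 1.2 Implementing Interim Allocations

Liu et al. give a deterministic version of Border's theorem for two buyers with strictly increasing interim allocations. They also treat three buyers with constant interim allocations $c_1,c_2,c_3$, where the condition is

$$1-c_1-c_2-c_3\ge 2\sqrt{c_1c_2c_3}. \tag{1}$$

Both conditions are more restrictive than Border's, and the authors ask for an extension to general $n$. We give the characterization for every $n\ge5$, with no restriction on the interim allocations. In that range, determinism and dominant strategies impose no additional constraint.

### 1.3 Our Results

Values are independent and atomless throughout, and need not be identically distributed.

- **Revenue and welfare.** Suppose each prior has a positive density on an interval. For $n\ge3$, every finite (revenue, welfare) pair of a randomized BIC auction is attained by a deterministic DSIC auction (Theorem 1). This fails for $n=2$ (Theorem 2).
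- **Interim allocations.** For $n\ge5$, a nondecreasing profile is implementable by a deterministic DSIC auction exactly when it satisfies Border's inequalities (Theorem 3, our main result). This fails for every $n\le4$ (Theorem 4).

### 1.4 Related Work

Manelli and Vincent [2010] and Gershkov et al. [2013] replace BIC by DSIC while keeping randomization. Chen et al. [2019] remove randomization under atomless priors while keeping BIC. Arigapudi [2018], in a symmetric setting, and Liu et al. [2025] study the two requirements together. The latter paper is the closest to ours.

Yang and Yang [2025] show that extreme two-buyer reduced forms have deterministic DSIC implementations. Andreyanov et al. [2026] characterize the extreme reduced forms for any number of buyers. They deduce that every feasible monotone reduced form is a *mixture* of deterministic, DSIC, nonbossy rules. Theorem 3 replaces the mixture by a single deterministic DSIC rule, which is generally bossy. The first step in our proof of Theorem 1 rederives a version of their decomposition. The curve in our proof of Lemma 1 is a two-buyer relative of their principal curve.

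Our main outside tool is a monotonicity theorem of Gutmann et al. [1991]. The use of other buyers' bids in place of coins appears in Aggarwal et al. [2005] and in Liu et al. The local rule behind Theorem 3 adapts the cyclic three-buyer rule that Liu et al. use to prove (1). When interim allocations are constant, a deterministic DSIC rule is, up to null sets, impartial in the sense of Holzman and Moulin [2013]. On finite grids such rules are packings of lines, studied for hypercubes by Felzenbaum et al. [1993]. We take this view in Theorem 4.

## 2 Preliminaries

One item is offered to $n$ buyers. Their values are independent and nonnegative, with continuous distribution functions $F_i$. The quantiles $q_i=F_i(v_i)$ are therefore independent and uniform on $[0,1]$. We write $v_i(q)=F_i^{-1}(q)$ and work in quantile space. Allocation rules pass between value space and quantile space by composition with $F_i$ or $F_i^{-1}$. All rules are measurable.

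The interim allocation $x_i(q_i)$ is buyer $i$'s probability of winning given $q_i$. By Myerson [1981], an allocation rule admits BIC payments exactly when every $x_i$ is nondecreasing. A deterministic rule admits DSIC payments exactly when it is *monotone*: a winner who raises her report still wins. Charging the winner her critical value makes such a rule DSIC and ex post individually rational.

Unless stated otherwise, interim allocations are compared almost everywhere. Our impossibility results hold even in this sense, and Lemma 5 upgrades Theorem 3 to equality at every value.

**Border's theorem** [Border, 1991; 2007; Che et al., 2013]. *Nondecreasing functions $x_i:[0,1]\to[0,1]$ form the interim allocation of a randomized BIC auction if and only if*

$$\sum_{i=1}^n\int_{u_i}^1x_i(q)\,dq\le 1-\prod_{i=1}^n u_i\qquad\text{for all }u\in[0,1]^n. \tag{2}$$

We will describe a buyer by the random variable $Z_i=x_i(q_i)$. For a $[0,1]$-valued variable $Z_i$, let $X_i(u)$ be the integral of its quantile function over $[0,u]$. Call independent variables $(Z_1,\dots,Z_m)$ **complete** if

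$$\sum_i\mathbb E Z_i=1\qquad\text{and}\qquad\sum_iX_i(u_i)\ge\prod_iu_i\quad\text{for all }u\in[0,1]^m.$$

This is (2) for an auction that always sells.

Any profile satisfying (2) becomes complete after adding a **dummy buyer**, whose wins stand for no sale. Her variable is the constant $Z_{n+1}=\delta:=1-\sum_{i\le n}\mathbb EZ_i$. Indeed, (2) reads $\sum_{i\le n}X_i(u_i)\ge\prod_{i\le n}u_i-\delta$. The left side is nonnegative, so it is also at least $u_{n+1}(\prod_{i\le n}u_i-\delta)$.

A **contest** is a function $\nu:[0,1]^2\to[0,1]$ that is nondecreasing in its first argument and nonincreasing in its second. It gives the probability that the first of two competitors wins.

Gutmann et al. [1991] prove the following for independent $[0,1]$-valued variables $\xi,\zeta$. If some function $0\le\psi\le1$ satisfies $\mathbb E[\psi(\xi,\zeta)\mid\xi]=\xi$ and $\mathbb E[\psi(\xi,\zeta)\mid\zeta]=\zeta$, then so does one that is nondecreasing in both arguments. For a complete pair, Border's theorem supplies the hypothesis with $\xi=Z_1$ and $\zeta=1-Z_2$. This gives the form we use.

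**Fact 1.** *If $(Z_1,Z_2)$ is complete, some contest $\nu$ satisfies $\mathbb E[\nu(Z_1,Z_2)\mid Z_1]=Z_1$ and $\mathbb E[1-\nu(Z_1,Z_2)\mid Z_2]=Z_2$.*

The contest can be taken to be Borel; see Appendix C.2. We also use two standard facts. Every atomless probability space carries a uniform random variable. The range of a finite atomless $\mathbb R^2$-valued measure is convex [Lyapunov, 1940].

Our first lemma replaces two buyers by one.

**Lemma 1 (Merging).** *Let $(Z_1,\dots,Z_m)$ be complete, with $m\ge2$. There are nondecreasing maps $\ell_1,\ell_2:[0,1]\to[0,1]$ and a contest $\nu$ with the following properties. Call $L_i=\ell_i(Z_i)$ the level of member $i$, put $L=\max(L_1,L_2)$, and call a common atom of $L_1$ and $L_2$ a tie level.*

*(a) $\nu(z_1,z_2)=1$ if $\ell_1(z_1)>\ell_2(z_2)$, and $\nu(z_1,z_2)=0$ if $\ell_1(z_1)<\ell_2(z_2)$. If the levels are equal and their value is not a tie level, then $\nu(z_1,z_2)=1$.*

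*(b) $\mathbb E[L\,\nu(Z_1,Z_2)\mid Z_1]=Z_1$ and $\mathbb E[L\,(1-\nu(Z_1,Z_2))\mid Z_2]=Z_2$.*

*(c) $(L,Z_3,\dots,Z_m)$ is complete.*

Thus the pair can compete as one buyer with interim allocation $L$, and then divide its wins according to $\nu$. The proof is in Appendix A.

## 3 Implementing (Revenue, Welfare) Pairs

In this section, each prior has a density that is positive on an interval and zero elsewhere. Reports lie in that interval, and the lowest type receives zero utility. With $\phi_i(q)=v_i(q)-(1-q)v_i'(q)$, we have

$$\mathrm{WEL}=\sum_i\int_0^1v_i(q)x_i(q)\,dq,\qquad \mathrm{REV}=\sum_i\int_0^1\phi_i(q)x_i(q)\,dq.$$

### 3.1 Equivalence of Deterministic DSIC and Randomized BIC Auctions for Three or More Buyers

**Theorem 1.** *Let $n\ge3$, and let $x$ be the interim allocation of a randomized BIC auction. Let $g_i:[0,1]\to\mathbb R^2$ be measurable, with $\int|g_i|x_i<\infty$. Then some deterministic DSIC auction has an interim allocation $z$ with*

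$$\sum_i\int_0^1g_iz_i=\sum_i\int_0^1g_ix_i.$$

*In particular, every (revenue, welfare) pair of a randomized BIC auction with finite welfare is attained by a deterministic DSIC auction.*

The last statement is the case $g_i=(\phi_i,v_i)$. Integrability holds because a buyer's expected utility, $\int(v_i-\phi_i)x_i$, is at most her contribution to welfare.

The proof writes the target as a convex combination of the origin and the outcomes of two deterministic rules. Where these rules disagree, some buyer wins under neither, and her report can choose between them. Details are in Appendix B.

### 3.2 Nonequivalence for Two Buyers

**Theorem 2.** *There are two priors, each with a positive density on a bounded interval, for which some (revenue, welfare) pair of a randomized BIC auction is attained by no deterministic DSIC auction.*

*Proof.* For $i=1,2$, let $v_i(0)=0$, and let $v_i$ have slope $i$ on $[0,\frac12]$ and slope $8$ on $[\frac12,1]$. Call a buyer low or high according to the half containing her quantile.

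We have $\mathrm{WEL}-\mathrm{REV}=\sum_i\int w_ix_i$, where $w_i(q)=(1-q)v_i'(q)$ is strictly decreasing on each half. Let $\bar w_i$ be its average over each half, which is $3i/4$ for low types and $2$ for high types. Since $x_i$ is nondecreasing, Chebyshev's integral inequality gives

$$\mathrm{WEL}-\mathrm{REV}\le\sum_i\int\bar w_ix_i\le\mathbb E\max(\bar w_1,\bar w_2)=\tfrac{15}8.$$

Equality holds throughout exactly when each $x_i$ is constant on each half and the item almost surely goes to a buyer with the largest $\bar w_i$. This determines the winner unless both buyers are high.

When both are high, give the item to buyer 2 with probability $\theta$ and to buyer 1 otherwise. This auction is BIC and attains equality. Its welfare is a constant plus $\theta/8$.

Now consider a deterministic DSIC auction attaining equality. A buyer's winning sets are nested as her quantile increases, and have constant measure on the upper half. So on $[\frac12,1]^2$, up to null sets, whether buyer 1 wins depends only on $q_2$, and whether buyer 2 wins depends only on $q_1$. These events are independent and complementary, so one of them is null. The welfare is therefore that of $\theta=0$ or $\theta=1$, and the pair for $\theta=\frac12$ is not attained. ∎

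## 4 Implementing Interim Allocations

### 4.1 Five or More Buyers

**Theorem 3.** *Let $n\ge5$, with independent atomless priors. Nondecreasing functions $x_i:[0,1]\to[0,1]$ form the interim allocation of a deterministic DSIC auction if and only if they satisfy (2). Moreover, for every randomized BIC auction, some deterministic DSIC auction has the same interim allocation at every value of every buyer.*

By the payment identity, the two auctions also have the same interim payments and utilities when a buyer of value zero is normalized to pay nothing.

The idea is easiest to see for five constant interim allocations summing to one. Put $a=c_1+c_2$, $b=c_3+c_4$ and $c=c_5$, and label the pairs so that $a\le b$. Then

$$a\le\frac{1-c}2\le1-\sqrt c. \tag{3}$$

Use $q_5$ to nominate buyer 1 or buyer 2, with probabilities proportional to $c_1$ and $c_2$. The nominee wins if her partner's quantile is below $a$. Buyer 5 wins if both $q_1$ and $q_2$ exceed $1-\sqrt c$. By (3), these events are disjoint. The remaining event has probability $b$ and does not involve $q_3$ or $q_4$, so it can be divided between buyers 3 and 4.

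In general, which pair is weaker depends on the reports. We partition the profiles into regions in which one pair is always the weaker. The regions are defined by the *lower* level in each pair, which lets us ensure that no winner leaves her region by raising her report.

Three lemmas carry out this plan. A merged buyer's signal consists of the quantiles of all her members, and her variable $Z$ is a function of that signal. A rule has **cutoff form** for her if she wins exactly when the other signals lie in $A_Z$, for an increasing, jointly measurable family of sets $(A_p)_{p\in[0,1]}$. For an original buyer, cutoff form implies monotonicity.

**Lemma 2 (Splitting).** *Merge two buyers as in Lemma 1. Let $(A_p)$ be an increasing, jointly measurable family in an atomless probability space, and write $p(z)=\max(\ell_1(z_1),\ell_2(z_2))$. One can choose a member deterministically for each $(z_1,z_2,\omega)$ with $\omega\in A_{p(z)}$ so that:*

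*(a) the chosen member has level $p(z)$, and remains chosen when her own $z_i$ increases;*

*(b) for every $z$, member 1 is chosen on a set of $\omega$ of probability $\nu(z_1,z_2)\Pr[A_{p(z)}]$.*

**Lemma 3 (Rectangles).** *Let $N$ be a contest, and let $\xi,\zeta$ be independent $[0,1]$-valued variables. There are countably many disjoint rectangles $I\times J$ whose union contains $(\xi,\zeta)$ almost surely, such that on each one either $N\le\frac12$ throughout or $N>\frac12$ throughout. Here $I$ and $J$ are intervals, possibly single points.*

**Lemma 4 (Five buyers).** *For $i=1,\dots,4$, let $Z_i=x_i(q_i)$ with $x_i$ nondecreasing. Let $Z_0$ be a function of an independent signal $\omega$ from an atomless probability space. If $(Z_0,\dots,Z_4)$ is complete, there is a deterministic rule under which each buyer $i$ wins with probability $Z_i$ given her signal. The rule is monotone for buyers $1,\dots,4$ and has cutoff form for buyer $0$.*

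A final lemma removes the null sets. It is stated in value space.

**Lemma 5.** *Let $n\ge2$, and let $x_i:\mathbb R_{\ge0}\to[0,1]$ be nondecreasing. If a monotone deterministic rule has interim allocation $x_i$ at $F_i$-almost every value, for each $i$, then another such rule has interim allocation $x_i$ at every value.*

These lemmas and Theorem 3 are proved in Appendix C.

### 4.2 Nonequivalence for Four or Fewer Buyers

Constant profiles cannot separate the two classes of auctions when $n=4$. To see this, suppose $c_1\le\dots\le c_4$ and $\sum_ic_i\le1$. Then $c_1\le\frac14$, so

$$2\sqrt{c_1c_2c_3}\le c_4\le1-c_1-c_2-c_3.$$

By (1), the first three buyers can be served using only their own reports. Buyer 4 then receives a part of the unsold event. The obstruction for four buyers is of a different kind.

**Theorem 4.** *For $n=4$, the profile*

$$x_i(q)=\tfrac6{23}\min(12q,1),\qquad i=1,\dots,4,$$

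*is implementable by a randomized BIC auction but by no deterministic DSIC auction. For $n=2,3$ the same holds for $x_i\equiv1/n$, and for $n=1$ it holds for $x_1\equiv\frac12$.*

A **line coloring** of a finite grid $S_1\times\dots\times S_4$ gives each point a color in $\{1,2,3,4\}$, subject to one requirement. If a point has color $i$, then so does the whole line through it in direction $i$.

**Lemma 6.** *If a line coloring uses all four colors, then for some $k$ and $s$, the slice $\{q_k=s\}$ contains all three colors other than $k$.*

*Proof.* Take a counterexample with the fewest points. Every $|S_k|$ is at least 2, since otherwise one slice would contain all colors. Say that $(k,s)$ *pins* a color if every point of that color has $q_k=s$. By minimality, deleting any slice removes a color, so every $(k,s)$ pins a color. There are thus at least $\sum_k|S_k|\ge8$ pinnings.

Color $j$ cannot be pinned in coordinate $j$. Nor can it be pinned in all three other coordinates. If it were, some $2\times2\times2$ cube with $q_j$ fixed would contain exactly one point of color $j$. The other seven points would split into monochromatic pairs, which is impossible. Hence each color is pinned at most twice.

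The two counts must be equal. So $|S_k|=2$ for every $k$, each $(k,s)$ pins exactly one color, and each color is pinned twice. Each color lies in a square of four points. It fills that square, because the grid has sixteen points.

Two such squares are disjoint only if some coordinate pins them at different values. Each coordinate does this for only one pair of colors. There are four coordinates and six pairs, a contradiction. ∎

*Proof of Theorem 4.* For $n=1$, a deterministic interim allocation takes only the values 0 and 1. For $n=2$, the independence argument in the proof of Theorem 2 applies to the whole square. For $n=3$, condition (1), which is Theorem 5 of Liu et al. [2025], fails.

Let $n=4$ and $\eta=\frac1{12}$. On $[0,\eta]$ we have $X_i(u)=\frac{36}{23}u^2\ge u^4/4$. On $[\eta,1]$ the function $X_i$ is affine, with $X_i(1)=\frac14$, so the bound persists by convexity of $u^4$. The AM–GM inequality gives $\sum_iX_i(u_i)\ge\prod_iu_i$. The profile is therefore complete, and so is implementable by a randomized BIC auction.

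Suppose a monotone deterministic rule implements it. The item is then sold almost surely. Let $\tau_i(q_{-i})$ be buyer $i$'s critical quantile, set to 1 if she never wins. Since $x_i$ is continuous, $\Pr[\tau_i\le q]=x_i(q)$ for every $q\in[0,1)$. Thus $\tau_i$ has no atom in $[0,\eta]$, and almost surely $\tau_i\notin(\eta,1)$.

For each buyer, draw three independent uniform quantiles from $(\eta,1)$. The resulting $3\times3\times3\times3$ grid almost surely has the following properties.

1. Every point has a winner, and the winners form a line coloring. Buyer $i$ wins at exactly those grid points where $\tau_i\le\eta$.
2. For each $i$ and almost every $s\in(0,\eta)$, every point of the three-dimensional grid obtained by setting $q_i=s$ has a winner. A winner $j\ne i$ wins along her whole line in that grid.
3. If two opponent profiles $p,p'$ in the grid differ in all three coordinates and $\tau_i(p)\le\eta$, then $\tau_i(p)\ne\tau_i(p')$.

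The first two properties follow from the preceding paragraph and Fubini's theorem. The third holds because $p$ and $p'$ are independent and $\tau_i$ has no atom in $[0,\eta]$.

Also, $\Pr[\tau_i\le\eta]=\frac6{23}>3\eta$. So $\tau_i\le\eta$ has positive probability even when all opponents are conditioned to lie above $\eta$. Reserve one of each buyer's three samples for each of her opponents. This gives four independent opponent profiles, so all four colors occur with positive probability. Fix a grid on which they do and properties 1–3 hold.

By Lemma 6, after relabeling, some slice with $q_4$ fixed contains lines of colors 1, 2 and 3. Write them as $(*,b,c)$, $(a,*,c')$ and $(a',b',*)$. They are disjoint, so $a\ne a'$, $b\ne b'$ and $c\ne c'$. They cover six points of the cube $\{a,a'\}\times\{b,b'\}\times\{c,c'\}$, leaving the opposite corners

$$p=(a,b',c),\qquad p'=(a',b,c').$$

For each $j\le3$, the neighbor of either corner in direction $j$ has a color other than $j$. Hence both corners have color 4.

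By properties 1 and 3, $\tau_4(p)$ and $\tau_4(p')$ are distinct numbers in $[0,\eta]$, while $\tau_4>\eta$ at the other six points. Choose $s$ strictly between these two numbers so that property 2 holds. At $q_4=s$, buyer 4 wins at exactly one point of the cube. The other seven points must split into pairs with a common winner, a contradiction. ∎

## 5 Discussion

For independent atomless values, five is the smallest number of buyers at which deterministic DSIC auctions implement all interim allocations of randomized BIC auctions. For (revenue, welfare) pairs under priors with positive densities on intervals, the corresponding number is three.

Two questions remain. First, we do not characterize the implementable interim allocations for three or four buyers. Second, our auctions depend on the priors, may use countably many regions, and let losing bids decide who wins. It would be useful to know how simple they can be made.

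## References

G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. *STOC*, 2005.

P. Andreyanov, I. Krasikov, and A. Suzdaltsev. Reduced forms: Feasibility, extremality, optimality. arXiv:2602.17812, 2026.

S. Arigapudi. On the equivalence of Bayesian and deterministic dominant strategy implementation. *Economics Letters*, 162:37–40, 2018.

K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.

K. C. Border. Reduced form auctions revisited. *Economic Theory*, 31(1):167–181, 2007.

Y.-K. Che, J. Kim, and K. Mierendorff. Generalized reduced-form auctions: A network-flow approach. *Econometrica*, 81(6):2487–2520, 2013.

Y.-C. Chen, W. He, J. Li, and Y. Sun. Equivalence of stochastic and deterministic mechanisms. *Econometrica*, 87(4):1367–1390, 2019.

A. Felzenbaum, R. Holzman, and D. J. Kleitman. Packing lines in a hypercube. *Discrete Mathematics*, 117, 1993.

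A. Gershkov, J. K. Goeree, A. Kushnir, B. Moldovanu, and X. Shi. On the equivalence of Bayesian and dominant strategy implementation. *Econometrica*, 81(1):197–220, 2013.

S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19(4):1781–1797, 1991.

R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 81(1):173–196, 2013.

Y. Liu, Z. Ren, P. Tang, Z. Wang, Y. Zeng, and J. Zhang. Deterministic implementation in single-item auctions. arXiv:2512.17386, 2025.

A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4:465–478, 1940.

A. M. Manelli and D. R. Vincent. Bayesian and dominant-strategy implementation in the independent private-values model. *Econometrica*, 78(6):1905–1938, 2010.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

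D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

F. Yang and K. H. Yang. Multidimensional monotonicity and economic applications. arXiv:2502.18876, 2025.

## A Proofs Deferred from Section 2

### A.1 Proof of Lemma 1

**The levels.** For $p\in[0,1]$ and $u\in[0,1]^2$, put

$$H_p(u)=p\,u_1u_2-X_1(u_1)-X_2(u_2),\qquad h(p)=\max_uH_p(u).$$

We use a standard lattice argument [Topkis, 1978]. For $p\le p'$,

$$H_p(u\wedge u')+H_{p'}(u\vee u')\ge H_p(u)+H_{p'}(u').$$

Hence $H_p$ has a greatest maximizer $u(p)$, and $u(p)$ is nondecreasing in $p$. By continuity, the one-sided limits $u(p-)$ and $u(p+)$ also maximize $H_p$. In particular, $u(\cdot)$ is right-continuous.

Completeness, with the remaining coordinates equal to 1, gives $H_1(u)\le\sum_{j\ge3}\mathbb EZ_j=H_1(1,1)$. So $u(1)=(1,1)$.

The number $u_1(p)$ is the greatest maximizer of $t\mapsto p\,u_2(p)t-X_1(t)$. Therefore

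$$u_1(p)=\Pr[Z_1\le p\,u_2(p)].$$

Define $\ell_1(z)=\min\{p:z\le p\,u_2(p)\}$, and define $\ell_2$ symmetrically. Then $L_i$ has distribution function $u_i(\cdot)$. Moreover, $\ell_1(z)=0$ implies $z=0$, and

$$\ell_1(z)=p>0\quad\Longrightarrow\quad u_2(p-)\le z/p\le u_2(p). \tag{4}$$

The same holds with the indices exchanged.

**The contest.** Let $p>0$ be a tie level, and put $u^-=u(p-)$ and $d_i=u_i(p)-u_i^->0$. Conditional on $L_1=L_2=p$, the variables

$$\tilde Z_1=\frac{Z_1/p-u_2^-}{d_2},\qquad\tilde Z_2=\frac{Z_2/p-u_1^-}{d_1}$$

are independent, and they lie in $[0,1]$ by (4). The event $L_i=p$ occupies the quantiles of $Z_i$ between $u_i^-$ and $u_i(p)$. Their integrated quantile functions thus satisfy

$$p\,d_1d_2\big(\tilde X_1(s_1)+\tilde X_2(s_2)-s_1s_2\big)=H_p(u^-)-H_p(u_1^-+d_1s_1,\;u_2^-+d_2s_2).$$

Both $u^-$ and $u(p)$ maximize $H_p$. So the right side is nonnegative, and it vanishes at $s=(1,1)$. Hence $(\tilde Z_1,\tilde Z_2)$ is complete.

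On the set $\{\ell_1=\ell_2=p\}$, let $\nu$ be the contest that Fact 1 gives for this pair, evaluated at $(\tilde z_1,\tilde z_2)$. At every other equality of levels, put $\nu=1$. For unequal levels, define $\nu$ by (a). The resulting function is a contest and satisfies (a).

**Part (b).** By (a), $L\nu=L_1\nu$. Write $p=L_1$.

- If $p=0$, then $Z_1=0$, as required.
- If $p>0$ is not an atom of $L_2$, then $\mathbb E[\nu\mid Z_1]=u_2(p)=Z_1/p$ by (4).
- If $p>0$ is a tie level, then $\mathbb E[\nu\mid Z_1]=u_2^-+d_2\tilde Z_1=Z_1/p$.

The remaining case, in which $p$ is an atom of $L_2$ but not of $L_1$, has probability zero. The argument for member 2 is the same.

**Part (c).** The function $h$ is convex and continuous, $h(0)=0$, and $u_1(p)u_2(p)=\Pr[L\le p]$ is a subgradient at $p$. Hence $h(p)=\mathbb E(p-L)^+$. The integrated quantile function of $L$ therefore satisfies $X_L(t)\ge pt-h(p)$ for all $p,t\in[0,1]$.

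Given $t_3,\dots,t_m$, take $p=\prod_{j\ge3}t_j$. Completeness of the original variables says that $h(p)\le\sum_{j\ge3}X_j(t_j)$. Thus

$$X_L(t)+\sum_{j\ge3}X_j(t_j)\ge t\prod_{j\ge3}t_j.$$

Finally, (b) gives $\mathbb EL=\mathbb EZ_1+\mathbb EZ_2$. ∎

## B Proofs Deferred from Section 3

### B.1 Proof of Theorem 1

Regard a deterministic rule as a map into $\{0,1,\dots,n\}$, where 0 means no sale. Call it *stable* if raising $q_i$ either leaves the outcome unchanged or makes $i$ the winner. Stable rules are monotone.

**Step 1: $x$ is an average of stable rules.** Add the dummy buyer $n+1$, and put $\Lambda_1=Z_1$. For $j=2,\dots,n+1$, merge $\Lambda_{j-1}$ with $Z_j$, obtaining a contest $\nu_j$ and a merged variable $\Lambda_j$. By completeness, $\Lambda_{n+1}=1$ almost surely.

Given $\sigma=(\sigma_2,\dots,\sigma_{n+1})\in(0,1)^n$, run the following tournament. Buyer 1 is the first champion. In round $j$, the champion survives if $\nu_j(\Lambda_{j-1},Z_j)>\sigma_j$, and otherwise buyer $j$ replaces her. The last champion receives the item, unless she is the dummy.

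Let $\sigma$ be uniform. Backward induction with Lemma 1(b) shows that, given $Z_1,\dots,Z_j$, the champion after round $j$ survives to the end with probability $\Lambda_j$. Another application of Lemma 1(b) shows that buyer $j$ has interim allocation $Z_j$.

Now fix $\sigma$ and raise $q_i$. Every $\Lambda_j$ weakly increases. We claim that after each round $j\ge i$, either $i$ is now the champion, or both the champion and $\Lambda_j$ are unchanged. Indeed, suppose $i$ loses a round at the new profile. By monotonicity of the contest, the opposing side also won that round at the old profile. By Lemma 1(a), that side's level determines the merged variable at both profiles. All later rounds are then unchanged. So the rule is stable.

**Step 2: two rules suffice.** Put $g_0=0$. For a deterministic rule $A$, let

$$\Gamma(A)=\sum_{i=1}^n\int_{\{A=i\}}g_i(q_i)\,dq.$$

By Fubini's theorem, these integrals converge absolutely for almost every tournament in Step 1, and the target $\sum_i\int g_ix_i$ is the average of their values of $\Gamma$. The target therefore lies in the convex hull of these values, and hence in a triangle spanned by three of them.

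Follow the ray from the origin through the target until it leaves this triangle. This gives stable rules $A,B$ and numbers $t,\lambda\in[0,1]$ with

$$\sum_i\int g_ix_i=t\big(\lambda\Gamma(A)+(1-\lambda)\Gamma(B)\big).$$

If the target is the origin, take $t=0$.

**Step 3: combining the rules.** For distinct outcomes $i,j$, let $D_{ij}=\{A=i,\ B=j\}$. Since $n\ge3$, we can fix a buyer $k=k(i,j)$ outside $\{i,j\}$. The vector measure

$$E\longmapsto\int_{D_{ij}\cap\{q_k\in E\}}(g_i-g_j)\,dq$$

is finite and atomless. By Lyapunov's theorem, some set $E_{ij}$ has $\lambda$ times its total measure.

Define $C=A$ where $A=B$. On $D_{ij}$, let $C=i$ if $q_k\in E_{ij}$, and let $C=j$ otherwise. Then $\Gamma(C)=\lambda\Gamma(A)+(1-\lambda)\Gamma(B)$.

Suppose the winner under $C$ raises her report. One of $A,B$ selected her and continues to do so. The other either selects her too or keeps its outcome. In the first case she wins. In the second, the profile stays in the same $D_{ij}$ with the same $q_k$, so she again wins. Thus $C$ is monotone.

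Finally, for each buyer $i$, fix some $k\ne i$. By Lyapunov's theorem, some $E_i$ satisfies

$$\int_{\{C=i,\ q_k\in E_i\}}g_i\,dq=t\int_{\{C=i\}}g_i\,dq.$$

Withhold the item when $C=i$ and $q_k\notin E_i$. This preserves monotonicity and yields the target $t\,\Gamma(C)$. ∎

## C Proofs Deferred from Section 4

### C.1 Proof of Lemma 2

There are countably many tie levels. For each tie level $p$ with $\Pr[A_p]>0$, choose a variable $\sigma_p$, with values in $(0,1)$, that is uniform conditional on $A_p$. For all other $p$, put $\sigma_p=\frac12$.

When $\omega\in A_{p(z)}$, choose member 1 if $\nu(z_1,z_2)>\sigma_{p(z)}(\omega)$, and choose member 2 otherwise. Part (b) follows because $\nu\in\{0,1\}$ unless $p(z)$ is a tie level.

By Lemma 1(a), the chosen member has level $p(z)$. Suppose her $z_i$ increases. If her level stays the same, then $A_p$ and $\sigma_p$ are unchanged and $\nu$ moves in her favor. If her level rises, it strictly exceeds her partner's, and $A_p$ can only grow. In both cases she remains chosen. ∎

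### C.2 Proof of Lemma 3

List the rationals in $[0,1]$ and the atoms of $\xi$ and $\zeta$ as $e_1,e_2,\dots$. Let $\mathcal P_k$ partition $[0,1]$ into the points $e_1,\dots,e_k$ and the intervals that remain. Call a cell of $\mathcal P_k\times\mathcal P_k$ *pure* if $N\le\frac12$ throughout it or $N>\frac12$ throughout it. The partitions are nested, so the maximal pure cells are disjoint. It remains to show that $(\xi,\zeta)$ almost surely lies in a pure cell.

The function $g(s)=\sup\{t:N(s,t)>\frac12\}$, with $\sup\emptyset=0$, is nondecreasing. A point $(s,t)$ with $t\ne g(s)$ lies in a pure cell whenever $s$ is listed or $g$ is continuous at $s$. Almost surely $\xi$ meets one of these two conditions, because $g$ has countably many discontinuities.

By independence, the event that $\zeta=g(\xi)$ and $\zeta$ is unlisted has probability zero. This settles the case where $\zeta$ is unlisted. The case where $\xi$ is unlisted is symmetric. If both are listed, the single point is itself a pure cell. ∎

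*Remark.* The same proof works at any height in place of $\frac12$. Apply it at all rational heights. It shows that a contest $N$ agrees almost surely with the Borel contest $(s,t)\mapsto\sup\{N(e_j,e_k):e_j\le s,\ e_k\ge t\}$. This justifies the Borel choice in Fact 1.

### C.3 Proof of Lemma 4

**Step 1: a randomized benchmark.** Apply Lemma 1 three times.

- Merge buyers 1 and 2. Call their levels $\alpha_1,\alpha_2$ and their contest $\nu$, and put $\alpha=\max(\alpha_1,\alpha_2)$.
- Merge buyers 3 and 4. Call their levels $\beta_3,\beta_4$ and their contest $\nu'$, and put $\beta=\max(\beta_3,\beta_4)$.
- Merge $\alpha$ and $\beta$. Call the level maps $k,k'$ and the contest $N$, and put $\gamma=\max(k(\alpha),k'(\beta))$.

The pair $(\gamma,Z_0)$ is complete. Let $R$ be its contest from Fact 1. Define three functions of $(\alpha,\beta,Z_0)$:

$$a=N(\alpha,\beta)R(\gamma,Z_0),\qquad b=(1-N(\alpha,\beta))R(\gamma,Z_0),\qquad c=1-R(\gamma,Z_0).$$

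The benchmark gives the item to buyers $0,\dots,4$ with probabilities

$$(y_0,\dots,y_4)=\big(c,\ \nu a,\ (1-\nu)a,\ \nu'b,\ (1-\nu')b\big).$$

Fact 1 and Lemma 1(b) give $\mathbb E[c\mid Z_0]=Z_0$, $\mathbb E[a\mid\alpha]=\alpha$ and $\mathbb E[b\mid\beta]=\beta$. Applying Lemma 1(b) once more, each buyer $i$ has interim allocation $Z_i$.

By Lemma 1(a), $a=N\cdot R(k(\alpha),Z_0)$ and $b=(1-N)\cdot R(k'(\beta),Z_0)$. Consequently:

- $a$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$;
- $b$ is nondecreasing in $\beta$ and nonincreasing in $\alpha$;
- $c$ is nondecreasing in $Z_0$ and nonincreasing in both $\alpha$ and $\beta$.

**Step 2: regions.** Apply Lemma 3 to $N$ and the independent variables $\min(\alpha_1,\alpha_2)$ and $\min(\beta_3,\beta_4)$. Each rectangle gives a region

$$\mathcal R=\{\min(\alpha_1,\alpha_2)\in I,\ \ \min(\beta_3,\beta_4)\in J\}.$$

Leave the item unsold on the null set outside all regions. It suffices to define a deterministic rule on each region with two properties.

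**(M)** A winner among buyers $1,\dots,4$ who raises her quantile stays in $\mathcal R$ and still wins. Whether buyer 0 wins depends on $\omega$ only through $Z_0$, and is nondecreasing in $Z_0$.

**(E)** Given her signal, each buyer wins inside $\mathcal R$ with the same probability as in the benchmark.

Fix a region. The two pairs play symmetric roles, so assume that $N\le\frac12$ on $I\times J$. Consider any $p\in I$ and any $\beta$ in or above $J$. Then $N(p,\beta)\le\frac12$, and Lemma 1(a) gives $k(p)\le k'(\beta)$. Hence $c(p,\beta,Z_0)$ does not depend on $p\in I$. Write $\bar c=1-R(k'(\beta),Z_0)$ for its value. As in (3),

$$a(p,\beta,Z_0)\le\frac{1-\bar c}2\le1-\sqrt{\bar c}\qquad\text{for all }p\in I. \tag{5}$$

For $i=1,2$, call buyer $i$ *low* if $\alpha_i\in I$, and *high* if $\alpha_i$ lies above $I$. In $\mathcal R$, each of the two is low or high, and at least one is low.

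The low quantiles of buyer $i$ form an interval $T_i$. If $T_i$ has length zero, leave the item unsold at the profiles of $\mathcal R$ where $i$ is low, and exclude these null profiles from what follows. Otherwise let $r_i\in[0,1]$ be the increasing affine rescaling of $q_i\in T_i$.

**Step 3: the rule when one buyer is high.** Suppose buyer 1 is high and buyer 2 is low. Then

$$\text{buyer 1 wins if }r_2<a(\alpha_1,\beta,Z_0),\qquad\text{buyer 0 wins if }r_2>1-c(\alpha_1,\beta,Z_0).$$

These events are disjoint because $a+c\le1$. If neither occurs, the item is reserved for the pair $\{3,4\}$. When buyer 2 is high and buyer 1 is low, exchange the indices.

**Step 4: the rule when both buyers are low.** For $\sigma\in(0,1)$, define the lengths

$$f_1(q_1,\sigma)=\big|\{r_2:\nu(Z_1,Z_2)>\sigma\}\big|,\qquad f_2(q_2,\sigma)=\big|\{r_1:\nu(Z_1,Z_2)\le\sigma\}\big|.$$

Both sets are initial intervals, since $\nu$ is a contest. For $p\in I$, put

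$$w_p(\omega)=\mathbb E_{q_3,q_4}\big[\mathbf 1\{\min(\beta_3,\beta_4)\in J\}\;a(p,\beta,Z_0(\omega))\big].$$

Let $p$ be a tie level of the pair $\{1,2\}$ with $\mathbb Ew_p>0$. The probability measure with density $w_p/\mathbb Ew_p$ is atomless. Choose $\sigma_p(\omega)\in(0,1)$ to be uniform under this measure. For all other $p$, put $\sigma_p=\frac12$. The rule is

$$\begin{aligned}
\text{buyer 1 wins if }\ &r_2<a(\alpha_1,\beta,Z_0)\,f_1(q_1,\sigma_{\alpha_1}(\omega)),\\
\text{buyer 2 wins if }\ &r_1<a(\alpha_2,\beta,Z_0)\,f_2(q_2,\sigma_{\alpha_2}(\omega)),\\
\text{buyer 0 wins if }\ &\min(r_1,r_2)>1-\sqrt{\bar c}.
\end{aligned}$$

Otherwise the item is reserved for the pair $\{3,4\}$.

We will use the following observation.

**(∗)** Exactly one of $\nu>\sigma_{\alpha_1}$ and $\nu\le\sigma_{\alpha_2}$ holds. The first implies $\alpha=\alpha_1$, and the second implies $\alpha=\alpha_2$.

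For unequal levels this follows from Lemma 1(a). For equal levels the two thresholds coincide.

If buyer 1 wins, then $r_2<f_1$, so $\nu>\sigma_{\alpha_1}$. If buyer 2 wins, then likewise $\nu\le\sigma_{\alpha_2}$. By (∗), they cannot both win. If either wins, then $\min(r_1,r_2)<1-\sqrt{\bar c}$ by (5), so buyer 0 does not win. The rule is therefore feasible.

**Step 5: buyers 3 and 4.** For $\beta$ in or above $J$, let $A_\beta$ be the set of $(q_1,q_2,\omega)$ at which Steps 3 and 4 reserve the item for $\{3,4\}$. For $\beta$ below $J$, put $A_\beta=\emptyset$.

The functions $a$ and $c$ are nonincreasing in $\beta$, and the variables $\sigma_p$ do not depend on $\beta$. So $A_\beta$ increases with $\beta$. Apply Lemma 2 to this family, and use the resulting choice to allocate the reserved item inside $\mathcal R$.

**Step 6: verification of (M).** For buyer 0, the claim follows from the formulas and the monotonicity of $c$.

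A winner in $\{3,4\}$ has the weakly larger level in her pair. Raising her quantile leaves $\min(\beta_3,\beta_4)$ unchanged, so the profile stays in $\mathcal R$. She still wins by Lemma 2(a).

Suppose buyer 1 wins. Then buyer 2 is low, so raising $q_1$ keeps the profile in $\mathcal R$. We check that the bound on $r_2$ below which buyer 1 wins is nondecreasing in $q_1$. The factor $a$ is nondecreasing. For the factor $f_1$ there are three cases.

- If her level is unchanged, then so is $\sigma_{\alpha_1}$, and $f_1$ is nondecreasing in $q_1$.
- If her level rises from $p$ to $p'$ within $I$, then by Lemma 1(a) the old factor is at most $\Pr[\alpha_2\le p\mid q_2\in T_2]$. The new factor is at least $\Pr[\alpha_2<p'\mid q_2\in T_2]$, which is no smaller.
- Once she is high, the factor is replaced by 1.

The same argument applies to buyer 2.

**Step 7: verification of (E).** In Step 3, fix everything except the low buyer's quantile. The high buyer, buyer 0 and the pair $\{3,4\}$ then receive the item with probabilities $a$, $c$ and $b$, exactly as in the benchmark.

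Now consider Step 4. Given $(\beta,\omega)$, buyer 0 wins on a fraction $\bar c$ of $T_1\times T_2$. This is her benchmark probability.

Fix $q_1\in T_1$ and put $p=\alpha_1$. Buyer 1 wins in this part of $\mathcal R$ with probability

$$|T_2|\;\mathbb E_\omega\big[w_p(\omega)f_1(q_1,\sigma_p(\omega))\big]=|T_2|\;\mathbb E[w_p]\int_0^1f_1(q_1,\sigma)\,d\sigma. \tag{6}$$

At a tie level, (6) follows from the choice of $\sigma_p$, and is trivial if $\mathbb Ew_p=0$. At any other level, $\nu(Z_1,\cdot)$ takes only the values 0 and 1, so $f_1$ does not depend on $\sigma$.

The integral in (6) is the average of $\nu$ over $q_2\in T_2$. Also, $\nu\,a(\alpha,\beta,Z_0)=\nu\,a(p,\beta,Z_0)$ by Lemma 1(a). So (6) is buyer 1's benchmark probability in this part. Buyer 2 is treated in the same way.

Finally, fix $(\beta,\omega)$. The fraction of $T_1\times T_2$ on which buyer 1 or buyer 2 wins is the average over $T_1\times T_2$ of

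$$a(\alpha_1,\beta,Z_0)\,\mathbf 1\{\nu>\sigma_{\alpha_1}\}+a(\alpha_2,\beta,Z_0)\,\mathbf 1\{\nu\le\sigma_{\alpha_2}\}.$$

By (∗), this expression equals $a(\alpha,\beta,Z_0)$. The reserved fraction is therefore the average of $1-a-c=b$. Together with the case of Step 3, this shows that for every $\beta$ in or above $J$,

$$\Pr[A_\beta]=\mathbb E_{q_1,q_2,\omega}\big[\mathbf 1\{\min(\alpha_1,\alpha_2)\in I\}\;b(\alpha,\beta,Z_0)\big].$$

By Lemma 2(b), buyers 3 and 4 receive the fractions $\nu'$ and $1-\nu'$ of this probability, as in the benchmark. This proves (E). Summing over the countably many regions completes the proof. ∎

### C.4 Proof of Lemma 5

Let $W_i(v)$ be the set of opponent profiles against which buyer $i$ wins with value $v$, and let $z_i(v)$ be its probability. The set $G_i=\{v:z_i(v)=x_i(v)\}$ has full $F_i$-measure.

Let $D$ consist of the nonnegative rationals and the discontinuities of $z_i$. The sets $W_i(d)$, for $d\in D$, form a countable chain in an atomless probability space. So there are a uniform variable $\pi_i(v_{-i})$ and a null set $\mathcal N_i$ such that, outside $\mathcal N_i$,

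$$W_i(d)=\{\pi_i<z_i(d)\}\qquad\text{for all }d\in D.$$

To construct $\pi_i$, enumerate $D$ as $(d_k)$ and rank the profiles by $\sum_k3^{-k}\mathbf 1\{v_{-i}\notin W_i(d_k)\}$, spreading each atom of this variable uniformly over its range of ranks.

For every $v$, we have $z_i(v)=\sup\{z_i(d):d\in D,\ d\le v\}$. Hence, outside $\mathcal N_i$, the inequality $\pi_i<z_i(v)$ implies $v_{-i}\in W_i(v)$.

Now let buyer $i$ win exactly when

$$\pi_i(v_{-i})<x_i(v_i),\qquad v_{-i}\notin\mathcal N_i,\qquad v_j\in G_j\ \text{ for all }j\ne i.$$

This rule is monotone and has interim allocation $x_i(v)$ at every $v$. If two buyers $i$ and $j$ both won, then $v_i\in G_i$ and $v_j\in G_j$. Both would then have won under the original rule, which is impossible. ∎

### C.5 Proof of Theorem 3

Necessity follows from Border's theorem.

For sufficiency, add the dummy buyer. Using Lemma 1 repeatedly, merge buyers $5,\dots,n$ and the dummy into a single buyer 0. Her signal is $\omega=(q_5,\dots,q_n)$, which is atomless because $n\ge5$. The variables $(Z_0,\dots,Z_4)$ are complete. Lemma 4 gives a deterministic rule with the correct interim allocations that is monotone for buyers $1,\dots,4$ and has cutoff form for buyer 0.

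Undo the merges in reverse order. At each stage, the merged buyer wins exactly when the outside signals lie in $A_L$, and $\Pr[A_L]=L$ almost surely. The outside signals include $q_1$, so their space is atomless.

Lemma 2 divides her wins between her two members and leaves all other wins unchanged. By Lemma 2(a), the new rule has cutoff form for both members. By Lemmas 2(b) and 1(b), both receive their required interim allocations.

After the last split, treat the dummy's wins as no sale. The resulting rule is deterministic and monotone, and it has interim allocation $x$. Critical-value payments make it DSIC.

For the final statement, start from a randomized BIC auction. Apply the result just proved to its interim allocation in quantile space, compose the rule with the maps $F_i$, and apply Lemma 5. ∎
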